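# A sharp strength threshold for classical algebraic multigrid in cell-by-cell poroelasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioner of Causemann and Kuchta for cell-by-cell poroelasticity contains a pressure block with a singular membrane term. In their experiments, classical algebraic multigrid (AMG) for this block was robust in the membrane permeability with strength threshold $\theta=0.7$, but not with $0.3$ or $0.5$. For linear pressure elements we identify the critical threshold, a number $\theta_*\le 1/2$ that can be read off the membrane mass matrix.

For $\theta>\theta_*$, the V-cycle with point Gauss–Seidel smoothing and safeguarded direct, classical or extended+i interpolation has a condition number bounded independently of permeability, mesh size and cell geometry. The bound depends on $\theta-\theta_*$, shape regularity, the safeguard and the number of levels. It allows arbitrary bulk coefficients for two levels, and coefficients of bounded local contrast in each compartment for more levels. For $\theta\le\theta_*$, one-pass coarsening with extended+i interpolation gives a condition number that grows linearly with the permeability on every mesh. Finally, with a conductivity jump inside the compartments, the three-level Ruge–Stüben method fails for every $\theta<1$ on a mesh of twelve tetrahedra.

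## 1 Introduction

Models that resolve individual brain cells produce very large linear systems whose parameters span many orders of magnitude. Causemann and Kuchta [4] constructed a block preconditioner for such a model and proved its robustness when the blocks are inverted exactly. In practice, the blocks are passed to a black-box AMG code, a step that [4] supports by experiments. We study when this step is justified for the pressure block.

### 1.1 Governing equations

A polyhedral domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is divided into cells $\Omega_+$ and extracellular space $\Omega_-$ by a membrane $\Gamma\neq\emptyset$. After time discretization and scaling, the displacement $\mathbf d$, total pressure $p_T$ and fluid pressure $p_F$ satisfy

$$
\begin{aligned}
-\operatorname{div}\epsilon(\mathbf d)+\nabla p_T&=\mathbf f,\\
\operatorname{div}\mathbf d+\lambda^{-1}(p_T-\alpha p_F)&=0,\\
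\alpha\lambda^{-1}p_T-c\,p_F+\operatorname{div}(\kappa\nabla p_F)&=g,
\end{aligned}
$$

where $c=\alpha^2\lambda^{-1}+c_0>0$. The flux across $\Gamma$ is $L_p([p_F]+p_{\rm osm})$, with $[\cdot]$ the jump. We assume no flux through $\partial\Omega$. For mixed displacement boundary conditions, the pressure block in [4] represents the norm

$$
\|q\|_Q^2=((1+\lambda^{-1})q_T,q_T)-2(\alpha\lambda^{-1}q_T,q_F)+a(q_F,q_F), \tag{1.1}
$$

$$
a(u,v)=(\kappa\nabla u,\nabla v)+(cu,v)+(L_p[u],[v])_\Gamma . \tag{1.2}
$$

Causemann and Kuchta put forward the hypothesis that standard unknown-based AMG handles (1.1). They test it with BoomerAMG [6] on an astrocyte geometry [4, Section 4.3.1]. For $L_p=10^2$, $\kappa=10^{-7}$ and $\lambda=1$ they report:

| strength threshold $\theta$ | 0.3 | 0.5 | 0.7 |
|---|---|---|---|
| condition number | 5019.55 | 5219.82 | 3.54 |
| CG iterations | 502 | 163 | 19 |

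Existing theory does not cover this behavior. The two-level analysis of classical AMG concerns M-matrices and closely related classes [2, 9, 10], and it extends to jumping diffusion coefficients through M-matrix relatives [11, 12]. The matrix of (1.2), however, has negative entries of order $L_p$ between different vertices on opposite sides of $\Gamma$, and the corresponding differences are not controlled by the energy.

Robust methods for nearly singular systems have to respect the kernel of the dominant term [7]. The closest result to ours is that of Budiša, Hu, Kuchta, Mardal and Zikatanov [3]. They prove uniform two-level convergence for problems like (1.2), using aggregation and Schwarz smoothers adapted to the kernel. They also note that their kernel condition usually fails for point smoothers.

We show that point smoothers suffice above an explicit threshold $\theta_*\le1/2$. The bound holds for any fixed number of levels, provided that beyond two levels $\kappa$ and $c$ have bounded local contrast in each compartment (Theorem 3.1). Two lower bounds show how far this can go. For one-pass coarsening with extended+i interpolation, $\theta_*$ is the exact threshold on every mesh (Theorem 4.1). The restriction on $\kappa$ cannot be dropped, even for three levels (Theorem 4.3). We do not obtain a bound independent of the number of levels.

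Section 2 describes the discretization and the solver. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 transfers the results from (1.2) to (1.1) for $\lambda\ge1$.

## 2 Discretization and multigrid solver

### 2.1 The membrane mass matrix

We use a conforming simplicial mesh that resolves $\Gamma$. Let $\sigma$ bound both the aspect ratios of the elements and the ratios of the diameters $h_T$ of elements sharing a vertex. The coefficients $\kappa,c>0$ are constant on each element, and $L_p>0$ is constant on each membrane facet.

The pressure is piecewise linear and continuous on each side. Its unknowns, called *nodes*, are pairs $x=(i,s)$ of a vertex $i$ and a side $s=\pm$. A vertex of $\Gamma$ carries two nodes, the *twins* $x=(i,s)$ and $x^*=(i,-s)$. Let $A$ be the matrix of (1.2). With the hat functions $\phi_i$ on $\Gamma$, set

$$
W_{ij}=(L_p\phi_i,\phi_j)_\Gamma,\qquad \theta_*=\max_{i\ne j}\frac{W_{ij}}{W_{ii}} .
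$$

The membrane term contributes $ss'W_{ij}$ to the entry of $A$ between $(i,s)$ and $(j,s')$. The mass matrix of a facet $E$ is $|E|(1+\delta_{ij})/(d(d+1))$. Hence

$$
\theta_*\le\tfrac12,\qquad \sum_{j\ne i}W_{ij}=\tfrac{d-1}2W_{ii},\qquad \tfrac12\operatorname{diag}W\le W\le\tfrac{d+1}2\operatorname{diag}W. \tag{2.1}
$$

**Example 2.1 (Values of the threshold).** By (2.1), a vertex with $n$ neighbors in $\Gamma$ forces $\theta_*\ge(d-1)/(2n)$. The customary choice $\theta=1/4$ therefore never exceeds $\theta_*$ for a polygonal membrane in the plane. The same holds in three dimensions if some membrane vertex has at most four neighbors.

If a vertex lies in only one membrane triangle, or in only two that share an edge, then $\theta_*=1/2$. Such vertices can occur where the bounding box cuts a cell.

### 2.2 Classical AMG

The method builds node sets $\mathcal N_0\supset\dots\supset\mathcal N_J$, $J\ge1$, and matrices $A_0=A$, $A_{\ell+1}=P_\ell^TA_\ell P_\ell$. On a given level, write $A_\ell=(a_{xy})$, put $a^-=\max(0,-a)$, and define for $\theta\in(0,1]$

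$$
m_x=\max_{y\ne x}a_{xy}^-,\qquad S_x=\{y\ne x:\ a_{xy}<0,\ -a_{xy}\ge\theta m_x\}.
$$

We say that $x$ *depends strongly* on the nodes of $S_x$.

**Coarsening.** The set $\mathcal N_\ell$ is split into $\mathcal C=\mathcal N_{\ell+1}$ and $\mathcal F$. We always assume the first of the following conditions, and the second only where stated.

- **(S1)** If $x\in\mathcal F$ and $S_x\ne\emptyset$, then $S_x\cap\mathcal C\neq\emptyset$.
- **(S2)** No two nodes of $\mathcal C$ depend strongly on each other.

The first pass of Ruge–Stüben coarsening [9] starts at a node with the largest number of strong dependents. It repeatedly puts an undecided node into $\mathcal C$ and its undecided strong dependents into $\mathcal F$. This gives (S1) and (S2). The optional second pass adds nodes to $\mathcal C$ where two strongly connected nodes of $\mathcal F$ have no common strong neighbor in $\mathcal C$.

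**Interpolation.** Values on $\mathcal C$ are copied. For $x\in\mathcal F$, choose a set $I_x$ with

$$
S_x\cap\mathcal C\subseteq I_x\subseteq\mathcal C\cap\Big(S_x\cup\bigcup_{k\in S_x}S_k\Big).
$$

Now remove from row $x$ every entry outside $I_x\cup\{x\}$. A positive entry is added to the diagonal. A negative entry is distributed over $I_x\cup\{x\}$ in nonnegative fractions that sum to one. The resulting row $(\tilde a_{xy})$ defines the weights

$$
w_{xy}=-\tilde a_{xy}/\tilde a_{xx},\qquad y\in I_x.
$$

The standard formulas have this form.

- *Direct* [10]: $I_x=S_x\cap\mathcal C$, and negative entries are distributed in proportion to $a^-_{xy}$, $y\in I_x$.
- *Classical* [9], in its sign-restricted form: $I_x=S_x\cap\mathcal C$, and entries outside $S_x$ go to the diagonal. For $k\in S_x\cap\mathcal F$, the entry $a_{xk}$ is distributed in proportion to $a^-_{ky}$, $y\in I_x$, or goes to the diagonal if these all vanish.
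- *Extended+i* [5]: $I_x$ also contains $S_k\cap\mathcal C$ for every $k\in S_x\cap\mathcal F$. The entry $a_{xk}$ is distributed in proportion to $a^-_{ky}$, $y\in I_x\cup\{x\}$. All other removed entries go to the diagonal.

We call an interpolation of this form *admissible* if $\tilde a_{xx}\ge\delta a_{xx}$ for a fixed $\delta\in(0,1/2]$. Direct interpolation always satisfies this. For the other formulas we use the safeguard of replacing a violating row by the direct one. With the row sum $r_x=\sum_y a_{xy}$, every admissible interpolation satisfies

$$
1-\sum_{y\in I_x}w_{xy}=\frac{r_x}{\tilde a_{xx}},\qquad
a_{xy}-\sum_{z\ne x}a^-_{xz}\le\tilde a_{xy}\le a_{xy}\quad(y\in I_x). \tag{2.2}
$$

**Cycle.** Let $B$ be the V-cycle with $\nu\ge1$ forward Gauss–Seidel sweeps before the coarse correction, $\nu$ backward sweeps after it, and an exact solve on level $J$. We write $K(BA)$ for the spectral condition number.

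### 2.3 Two estimates for the V-cycle

Let $D_\ell$ be the diagonal of $A_\ell$, and let $\Delta$ bound the number of nonzeros per row on all levels $\ell<J$. On one level, let $M$ be the lower triangular part of $A_\ell$. Dropping the level index, put $G=(I-M^{-1}A)^\nu=I-RA$. If $B_c$ is the cycle on the next level, then

$$
B=\bar R+(I-R^TA)PB_cP^T(I-AR),\qquad \bar R=R+R^T-R^TAR. \tag{2.3}
$$

By induction, $0<B\le A^{-1}$. Since $G$ annihilates the first coordinate vector, $\lambda_{\max}(BA)=1$. The first lemma is the classical estimate of [2, 9].

**Lemma 2.2.** Let $\eta\ge1$, and suppose that $\min_{v_c}\|v-P_\ell v_c\|^2_{D_\ell}\le\eta\|v\|^2_{A_\ell}$ for all $v$ and all $\ell<J$. Then $K(BA)\le(\Delta^2\eta)^J$. Without this assumption, $K(BA)\le\Delta^2/\lambda_{\min}(D_0^{-1}A)$.

*Proof.* One forward sweep reduces $\|e\|_A^2$ by $\|M^{-1}Ae\|_D^2$. This is at least $\Delta^{-2}\|Ae\|^2_{D^{-1}}$, because $\|D^{-1/2}MD^{-1/2}\|\le\Delta$. The same holds for a backward sweep. Thus $B\ge\bar R\ge\Delta^{-2}D^{-1}$, which is the second claim.

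If $e$ is $A$-orthogonal to the range of $P$, then $\|e\|_A^2=(Ae)^T(e-Pv_c)$ for all $v_c$. Hence $\|e\|_A^2\le\eta\|Ae\|_{D^{-1}}^2$. An exact coarse correction followed by smoothing therefore has squared $A$-norm at most $1-1/(\Delta^2\eta)$, and the symmetric two-level method has condition number at most $\Delta^2\eta$. By (2.3), an inexact coarse solve multiplies this bound by at most $K(B_cA_c)$. ∎

**Lemma 2.3.** Let $\ell<J$, and let $f\in\mathbb R^{\mathcal N_\ell}$ be nonzero with $P_\ell^Tf=0$. Extend $f$ by zero to $\mathcal N_0$. Then, with $C=C(\nu,\Delta,\ell)$ and any $v\ne0$,

$$
f^TBf\le C\sum_{k\le\ell}\|f\|^2_{D_k^{-1}},\qquad K(BA)\ge\frac{(f^Tv)^2}{(v^TAv)(f^TBf)} .
$$

*Proof.* From $M+M^T\ge D$ we get $\|M^{-1}g\|_D\le2\|g\|_{D^{-1}}$. Together with $A\le\Delta D$, this gives $\|Rf\|_D\le C\|f\|_{D^{-1}}$. Since $PB_cP^T\le A^{-1}$, formula (2.3) yields

$$
f^TBf\le2f^TRf+2\|Rf\|_A^2+2\|P^Tf\|_{B_c}^2\le C\|f\|_{D^{-1}}^2+2\|P^Tf\|^2_{B_c}.
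$$

Iterate this estimate, using $P_k^Tf=f$ for $k<\ell$ and $P_\ell^Tf=0$. The second claim follows from $f^TA^{-1}f\ge(f^Tv)^2/v^TAv$. ∎

## 3 Parameter-independent bounds above the threshold

For more than two levels we use the following assumption. It holds if each compartment is homogeneous, and it restricts neither $L_p$ nor the contrast across $\Gamma$.

- **(V)** On any two elements of the same side that share a vertex, the values of $\kappa$ differ by a factor of at most $\Lambda$, and so do the values of $c$.

**Theorem 3.1 (Robustness above the threshold).** Let $\theta>\theta_*$, and assume that $J=1$ or that (V) holds. For all splittings satisfying (S1) and all admissible interpolations,

$$
K(BA)\le C.
$$

Here $C$ depends only on $d$, $\sigma$, $\delta$, $\theta-\theta_*$, $J$ and, if $J>1$, on $\Lambda$. In particular, every $\theta>1/2$ gives a bound independent of $L_p$, the mesh size, and the number and shape of the cells.

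In this section, all generic constants depend only on the quantities listed in the theorem. We compare $A$ with a resistor network and estimate differences along paths, as in support theory [1] and in weighted Poincaré inequalities [8]. The main work is to show that suitable paths exist on the coarse levels.

### 3.1 A network and an invariant of the hierarchy

For $x\in\mathcal N_\ell$, let $\psi_x=P_0\cdots P_{\ell-1}e_x$. Then $a_{xy}=a(\psi_x,\psi_y)$, and $\psi_x(y)=\delta_{xy}$ for $y\in\mathcal N_\ell$.

If every $\psi_x$ is supported within $R_\ell$ mesh edges of $x$, then $A_\ell$ couples nodes at distance at most $2R_\ell+1$. We may therefore take $R_0=0$ and $R_{\ell+1}=5R_\ell+2$. It follows that $\Delta\le C$, and that only boundedly many $\psi_x$ are nonzero on any element.

We add a *ground node* $0$ and extend $a$ by $a(u,v)=a(u-u(0),v-v(0))$. Set $\psi_x(0)=0$ for $x\in\mathcal N_\ell$, and define

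$$
\psi_0=1-\sum_{x\in\mathcal N_\ell}\psi_x,\qquad a_{x0}=a(\psi_x,\psi_0)=-r_x,\qquad w_{x0}=-a_{x0}/\tilde a_{xx}.
$$

By (2.2), the weights of $x\in\mathcal F$ now sum to one. The basis on the next level is

$$
\psi_y'=\psi_y+\sum_{x\in\mathcal F}w_{xy}\psi_x,\qquad y\in\mathcal C\cup\{0\}. \tag{3.1}
$$

The network on $\mathcal N_0\cup\{0\}$ has three kinds of edges $e$, with weights $\omega_e$:

- for each element $T$, an edge of weight $\kappa_Th_T^{d-2}$ between any two of its nodes;
- for each element $T$, an edge of weight $c_Th_T^d$ from each of its nodes to $0$;
- for each membrane vertex $i$, a *twin edge* of weight $W_{ii}$.

Let $d_eu$ be the difference of $u$ along $e$. By scaling and (2.1), $a(u,u)\simeq\sum_e\omega_e(d_eu)^2$.

Write $x\overset{\tau}{\sim}y$ if $\tau=0$, or $x=y$, or $x$ and $y$ are joined by a path of at most $C$ edges, each of weight at least $\tau/C$. Up to a change of $C$, this relation is transitive and remains true when $\tau$ is replaced by any $\tau'\lesssim\tau$. It implies

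$$
\tau\,(u(x)-u(y))^2\lesssim\sum_{e\in\text{path}}\omega_e(d_eu)^2. \tag{3.2}
$$

Define the flux $\Phi_e(x)=\omega_e|d_e\psi_x|$. We will propagate the following invariant. For all $x\in\mathcal N_\ell\cup\{0\}$, all edges $e$ and both endpoints $z$ of $e$,

$$
|\psi_x|\lesssim1\qquad\text{and}\qquad x\overset{\Phi_e(x)}{\sim}z. \tag{3.3}
$$

On level $0$ this is clear, since $\Phi_e(x)=0$ unless $x$ is an endpoint of $e$.

### 3.2 Strong connections are carried by paths

**Lemma 3.2.** Let $\theta>\theta_*$, assume (3.3) on level $\ell$, and assume that $\ell=0$ or that (V) holds. Let $x\in\mathcal N_\ell$ and $y\in\mathcal N_\ell\cup\{0\}$ be distinct. Then

$$
x\overset{|a_{xy}|}{\sim}y,\qquad\text{or else}\qquad y\neq0\ \text{ and }\ |a_{xy}|<\theta m_x .
$$

*Proof.* The entry $a(\psi_x,\psi_y)$ is a sum of boundedly many terms. Call a term of modulus $\tau$ *carried* if $x\overset{\tau}{\sim}y$. If all terms are carried, the first alternative holds.

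*Step 1: element terms and diagonal membrane terms.* Each such term is bounded by a constant times

$$
\tau=\omega\,|d_e\psi_x|\,|d_{e'}\psi_y|.
$$

Here $e$ and $e'$ have weight $\omega$, and they either share an endpoint or are joined by an edge of weight $\omega$. Since $\tau\lesssim\min(\Phi_e(x),\omega,\Phi_{e'}(y))$, the term is carried by (3.3).

The remaining terms are

$$
W_{ij}[\psi_x]_i[\psi_y]_j,\qquad i\neq j,\quad W_{ij}>0. \tag{3.4}
$$

*Step 2: level $0$.* At most one term (3.4) is nonzero, and then $x$ lies at $i$ and $y$ lies at $j$. In that case $a_{xy}=b\pm W_{ij}$ with $x\overset{|b|}{\sim}y$, and $m_x\ge-a_{xx^*}=W_{ii}$. If $|b|<(\theta-\theta_*)W_{ii}$, then $|a_{xy}|<\theta m_x$. Otherwise $|a_{xy}|\lesssim|b|$. This settles $\ell=0$, and we assume (V) from now on.

*Step 3: paths along the membrane.* Let $g_i$ be the largest weight of a non-twin edge at either node of the membrane vertex $i$. If $W_{ij}>0$, then $i$ and $j$ lie in a common element on each side. By (V), $g_i\simeq g_j$. Also, $(i,s)\overset{g_i}{\sim}(j,s)$ for one side $s$, either directly or through the ground.

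The modulus $\tau$ of (3.4) is bounded, up to a constant, by both $W_{ii}|[\psi_x]_i|$ and $W_{jj}|[\psi_y]_j|$. By (3.3), $x$ is then $\tau$-connected to both nodes at $i$, and $y$ to both nodes at $j$. Hence

$$
\text{the term (3.4) is carried whenever }\tau\lesssim g_i. \tag{3.5}
$$

*Step 4: reduction to one term.* Every path leaving the two nodes at $i$ uses an edge of weight at most $g_i$. Therefore (3.3) gives, for $z\in\mathcal N_\ell\cup\{0\}$,

$$
W_{ii}|[\psi_z]_i|\lesssim g_i\quad\text{if $z$ is not at $i$}, \tag{3.6}
$$

$$
\Phi_e(z)\lesssim g_i\quad\text{if $z$ is at $i$ and $e$ is not the twin edge at $i$}. \tag{3.7}
$$

Call $i$ *open* if both of its nodes belong to $\mathcal N_\ell$. If $i$ is not open, at most one basis function is excluded from (3.6). The basis functions sum to one, so (3.6) holds for that one as well.

By (3.5), the term (3.4) is thus carried unless $i$ and $j$ are open, $x$ lies at $i$, and $y$ lies at $j$. There is at most one such term, and its modulus is $W_{ij}$.

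*Step 5: the remaining term.* Suppose this term is present. Let $z$ be $y$ or $x^*$, located at $k=j$ or $k=i$ respectively. By (3.7), all terms of $a(\psi_x,\psi_z)$ are $O(g_i)$, except possibly the terms $W_{il}[\psi_x]_i[\psi_z]_l$. For $l\ne k$, these are $O(g_l)=O(g_i)$ by (3.6). So, for some constant $C_1$,

$$
|a_{xy}|\le\theta_*W_{ii}+C_1g_i,\qquad m_x\ge-a_{xx^*}\ge W_{ii}-C_1g_i .
$$

If $(\theta-\theta_*)W_{ii}>2C_1g_i$, then $|a_{xy}|<\theta m_x$. Otherwise $W_{ij}\lesssim g_i$, and the remaining term is carried by (3.5). ∎

### 3.3 Proof of Theorem 3.1

Assume (3.3) on a level $\ell<J$.

*Step 1: the weights.* Let $x\in\mathcal F$. If $k\in S_x$, Lemma 3.2 gives $x\overset{m_x}{\sim}k$, and by symmetry of the matrix $m_k\ge\theta m_x$. Applying the lemma also at $k$, we get $x\overset{m_x}{\sim}y$ for every $y\in I_x$. In either alternative of the lemma, it follows that $x\overset{|a_{xy}|}{\sim}y$.

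By (2.2), $a_{xx}|w_{xy}|\lesssim|a_{xy}|+m_x$. For the ground node we have $a_{xx}|w_{x0}|\le|a_{x0}|/\delta$, and only the first alternative of the lemma is possible. Hence

$$
x\overset{a_{xx}|w_{xy}|}{\sim}y\qquad\text{for all }y\in I_x\cup\{0\}. \tag{3.8}
$$

Taking $u=\psi_x$ in (3.2) shows that

$$
x\overset{\tau}{\sim}y\ \text{ for some }y\in(\mathcal N_\ell\cup\{0\})\setminus\{x\}\quad\Longrightarrow\quad\tau\lesssim a_{xx}. \tag{3.9}
$$

In particular, $|w_{xy}|\lesssim1$.

*Step 2: the invariant on the next level.* Let $x\in\mathcal F$, and let $e$ be an edge with endpoint $z$. The basis functions sum to one, so some $y\ne x$ has $\Phi_e(y)\gtrsim\Phi_e(x)$. By (3.3), $x\overset{\Phi_e(x)}{\sim}y$, and (3.9) gives $\Phi_e(x)\lesssim a_{xx}$.

Now fix $y\in\mathcal C\cup\{0\}$ and put $\tau=|w_{xy}|\Phi_e(x)$. Then $\tau\lesssim a_{xx}|w_{xy}|$ and $\tau\lesssim\Phi_e(x)$. By (3.8) and (3.3), $y\overset{\tau}{\sim}x\overset{\tau}{\sim}z$.

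By (3.1), the flux of $\psi_y'$ through $e$ is at most $\Phi_e(y)$ plus boundedly many such terms $\tau$. The path belonging to the largest term proves the second part of (3.3) on level $\ell+1$. The first part follows from (3.1) and $|w_{xy}|\lesssim1$.

*Step 3: the approximation property.* Given $v\in\mathbb R^{\mathcal N_\ell}$, let $u=\sum_xv_x\psi_x$, so that $u(0)=0$. By (3.8) and (3.2),

$$
\begin{aligned}
\|v-P_\ell(v|_{\mathcal C})\|_{D_\ell}^2
&=\sum_{x\in\mathcal F}a_{xx}\Big(\sum_{y\in I_x\cup\{0\}}w_{xy}(u(x)-u(y))\Big)^2\\
&\lesssim\sum_{x\in\mathcal F}\ \sum_{y\in I_x\cup\{0\}}\ \sum_{e\in\text{path}(x,y)}\omega_e(d_eu)^2 .
\end{aligned}
$$

We may take the paths to be simple, so each visits the ground at most once. Since $y$ is either the ground or close to $x$, every edge of the path lies within bounded mesh distance of $x$. Each edge is therefore counted a bounded number of times, and the sum is $\lesssim a(u,u)=\|v\|_{A_\ell}^2$. Lemma 2.2 completes the proof. ∎

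**Remark 3.3 (Complete hierarchies).** On a fixed mesh, a hierarchy that removes at least one node per level has bounded depth. Under (V) and for $\theta>\theta_*$, the complete V-cycle is therefore robust in all coefficients on that mesh.

**Remark 3.4 (Lumping).** Replace $W$ by the diagonal matrix of its row sums. By (2.1), this changes $A$ by a spectral factor of at most $d+1$, and the terms (3.4) disappear. Only Step 1 of Lemma 3.2 is then needed. So AMG built from the lumped matrix satisfies Theorem 3.1 for every $\theta>0$, with $\theta_*=0$ and without (V).

## 4 Lower bounds

We apply Lemma 2.3 to a scaled row of the interpolation formula. For $x\in\mathcal F$ and a parameter $t>0$, set

$$
f_x=t^{-1}\Big(\tilde a_{xx}e_x+\sum_{y\in I_x}\tilde a_{xy}e_y\Big),\qquad\text{so that}\quad P_\ell^Tf_x=0. \tag{4.1}
$$

In this section, constants may depend on the mesh and on all fixed data, but not on $t$ or on the choices made by the coarsening.

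### 4.1 Thresholds at or below the critical value

Fix the mesh, $\kappa$, $c$, $\theta$, $\delta$, $\nu$ and $J$. Let $L_p=tL_0$ with $L_0$ fixed, so that $W=tW^0$. Write $i\to j$ if $i\ne j$ and $W^0_{ij}\ge\theta W^0_{ii}$. Let $n_\theta$ be the number of vertices with an outgoing arrow. Then $n_\theta>0$ exactly when $\theta\le\theta_*$.

**Theorem 4.1 (Loss of robustness).** For admissible interpolation and all sufficiently large $t$,

$$
t/C\le K(BA)\le Ct
$$

in each of the following cases.

1. $\theta\le\theta_*$, and the first level uses extended+i interpolation and satisfies (S2). In this case $BA$ has at least $n_\theta/C_\sigma$ eigenvalues below $C/t$, where $C_\sigma$ depends only on $d$ and $\sigma$.
2. The arrows, with their directions ignored, contain a cycle of odd length, and the first level satisfies (S2).
3. There is a directed cycle of odd length along which $W^0_{ij}>\theta W^0_{ii}$, some node of this cycle is not in $\mathcal N_J$, and $I_x=S_x\cap\mathcal C$ on all levels.

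The order $t$ is also the bound for the smoother alone. Case 3 does not require (S2), so it covers two-pass coarsening with direct or classical interpolation.

*Proof.* The upper bound follows from Lemma 2.2, since $\lambda_{\min}(D_0^{-1}A)\ge1/(Ct)$.

For a membrane vertex $j$, let $\chi_j=e_{(j,+)}+e_{(j,-)}$. It has no jump, so $\chi_j^TA\chi_j=O(1)$. Call $x\in\mathcal F$ *defective* if $f_x=O(1)$, $f_x$ is supported at open vertices, and $|f_x^T\chi_j|\ge1/C$ for some $j$.

By (2.1), a node at an open vertex $k$ has diagonal entry at least $tW^0_{kk}/2$, on its own level and on all finer ones. By Lemma 2.3, one defective node therefore gives $K(BA)\ge t/C$.

On level $0$ and for large $t$, a membrane node $x=(i,s)$ has $m_x=tW^0_{ii}$ and

$$
S_x=\{x^*\}\cup\{(j,-s):i\to j\}.
$$

We call the elements of $S_x\setminus\{x^*\}$ its *cross neighbors*. Under (S2), twins are never both in $\mathcal C$. If $x\in\mathcal F$ has a cross neighbor $y=(j,-s)\in\mathcal C$, then $y^*\notin I_x$, and (2.2) gives

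$$
f_x^T\chi_j=\tilde a_{xy}/t\le-\theta m_x/t\le-1/C. \tag{4.2}
$$

Such a node $x$ is defective.

*Case 2.* Suppose that no node of $\mathcal F$ has a cross neighbor in $\mathcal C$. By (S1) and (S2), each membrane vertex $i$ then has exactly one node $(i,s_i)$ in $\mathcal F$. An arrow $i\to j$ forces $s_j=-s_i$. This is impossible along an odd cycle.

*Case 1.* Take a vertex $i$ with $N_i=\{j:i\to j\}\neq\emptyset$. By (S2), it carries a node $x=(i,s)\in\mathcal F$. By (4.2), we may assume that all cross neighbors $y_j=(j,-s)$, $j\in N_i$, lie in $\mathcal F$, and that all their cross neighbors do too. Then (S1) gives

$$
I_x=\{x^*\}\cup\{(j,s):j\in N_i\}.
$$

The entry $a_{y_jx^*}$ is positive for large $t$, so nothing is distributed to $x^*$. Hence $\tilde a_{xx^*}=-tW^0_{ii}$. The fraction of $a_{xy_j}=-tW^0_{ij}$ that goes to the diagonal is

$$
\varphi_j=\frac{W^0_{ij}}{W^0_{ij}+\sum_{k\in N_i}W^0_{jk}},\qquad \frac{W_{ij}^0}{2W^0_{jj}}\le\varphi_j\le\frac13 .
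$$

The bounds follow from (2.1), since the sum includes $k=j$. For $k\notin N_i\cup\{i\}$, both entries $\pm tW^0_{ik}$ go to the diagonal and cancel. Thus

$$
\tilde a_{xx}=t\Big(W_{ii}^0-\sum_{j\in N_i}\varphi_jW^0_{ij}\Big)+O(1)\ge\tfrac23tW^0_{ii}-O(1),
$$

and the safeguard is not triggered. Finally,

$$
f_x^T\chi_i=-\sum_{j\in N_i}\varphi_jW^0_{ij}+O(1/t),
$$

so $x$ is defective.

For each of the $n_\theta$ vertices we have found a pair $(f,\chi)$ supported within three membrane edges of that vertex. Select at least $n_\theta/C_\sigma$ of these vertices at mutual distance greater than six, and choose signs so that $f_k^T\chi_k\ge1/C$. For $f=\sum\xi_kf_k$ and $v=\sum\xi_k\chi_k$ we get

$$
f^TBf\le C|\xi|^2/t,\qquad f^TA^{-1}f\ge\frac{(f^Tv)^2}{v^TAv}\ge|\xi|^2/C .
$$

The eigenvalue count follows from the min–max principle.

*Case 3.* We claim that, until a defective node appears, $\psi_z=O(1)$ for all $z\in\mathcal N_\ell$, and $[\psi_z]_i=O(1/t)$ at every membrane vertex $i$ that is not open. This holds on level $0$.

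Assume it on level $\ell$. The entries of $A_\ell$ between nodes $(i,s)$ and $(j,s')$ at open vertices are $ss'\,tW^0_{ij}+O(1)$. All other entries, and all row sums, are $O(1)$. All diagonal entries are at least $1/C$, since $\psi_z(z)=1$ and $c>0$. Hence all weights are $O(1)$.

Let $x=(i,s)\in\mathcal F$ lie at an open vertex. Then $S_x$ consists of $x^*$ and some nodes $(j,-s)$ at open vertices, including all those with $W^0_{ij}>\theta W^0_{ii}$. If one of the latter nodes of $S_x$ is in $\mathcal C$, then (4.2) applies, because $I_x\subseteq S_x$. Otherwise $I_x=\{x^*\}$, and $w_{xx^*}=1+O(1/t)$ by (2.2). This proves the claim on the next level.

Now consider the first level on which a node $(i,s)$ of the cycle is in $\mathcal F$. All vertices of the cycle are open there. If no node is defective, the successor $j$ of $i$ has $(j,-s)\in\mathcal F$, and so on around the cycle. The length is odd, so we arrive at $(i,-s)\in\mathcal F$. This contradicts $I_{(i,s)}=\{(i,-s)\}\subseteq\mathcal C$. ∎

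Theorem 3.1 and case 1 give an exact criterion. On every mesh, under (V), one-pass coarsening with extended+i interpolation is robust as $t\to\infty$ **if and only if** $\theta>\theta_*$. The next example shows that, in three dimensions, the other interpolations do not lower the universal threshold $1/2$.

**Example 4.2 (Odd cycles).** Let $d=3$.

(a) Suppose that a vertex $i$ lies only in the membrane triangle $ijk$, and that $j$ lies only in $ijk$ and one more triangle containing $jk$. Then $i\to j$, $i\to k$ and $j\to k$ for every $\theta\le1/2$, so case 2 applies. The mesh of Section 4.2 has this property.

(b) Let $\theta<1/2$, and let $E$ be a membrane triangle. Suppose that the other membrane triangles touching $E$ have total $L_0$-weighted area less than $((2\theta)^{-1}-1)\int_EL_0$. Then $W^0_{ij}>\theta W^0_{ii}$ for all distinct vertices $i,j$ of $E$, which gives the cycle required in case 3.

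On any mesh, this can be arranged by making $L_0$ large on $E$. It can also be arranged with constant $L_0$ on any membrane, including a closed one. Inside one facet, draw a triangle $E$ surrounded by a thin collar of six triangles, triangulate the rest of the facet, and subdivide the two adjacent tetrahedra by coning.

### 4.2 Spatially varying conductivity

For $\theta>1/2$, the two-level method tolerates arbitrary coefficient jumps. This property is lost on the next level.

**Theorem 4.3 (Failure of the three-level method).** There is a mesh of twelve tetrahedra with the following property. Let $c=1$ and $L_p=t$, with $\kappa=t^2$ on four elements and $\kappa=1$ on the others. Fix any $\theta\in(0,1)$ and $J\ge2$. Then Ruge–Stüben coarsening, with or without its second pass, and any admissible interpolation give

$$
K(BA)\ge t/C\qquad\text{for all sufficiently large }t.
$$

*Proof.* Let $b_1,b_2,b_3$ be unit vectors with pairwise angles of $60^\circ$, and let $\Omega_+$ be the parallelepiped they span. It consists of the two regular tetrahedra

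$$
\begin{aligned}
T_1^+&=\operatorname{conv}(b_1+b_2,\ b_1+b_3,\ b_2+b_3,\ b_1+b_2+b_3),\\
T_2^+&=\operatorname{conv}(0,b_1,b_2,b_3),
\end{aligned}
$$

and an octahedron, which we cut into four tetrahedra around a diagonal. Let $\Omega_-$ and $T_k^-$ be the mirror images in the plane of $b_1$ and $b_2$. The membrane consists of the triangles $(0,b_1,b_2)$ and $(b_1,b_2,b_1+b_2)$, which have the same area $|E|$. Set $\kappa=t^2$ on the four regular tetrahedra.

*Level 0.* Every node belongs to exactly one regular tetrahedron. The off-diagonal stiffness entries of such a tetrahedron are equal and negative. So for large $t$, each node depends strongly on exactly the other three nodes of its tetrahedron.

The first pass keeps one node $y_k^\pm$ of each $T_k^\pm$, and the second pass adds none. The row sums are $O(1)$, so by (2.2) all interpolation weights are $1+O(t^{-2})$. The four coarse basis functions are therefore the indicator vectors of the tetrahedra, up to $O(t^{-2})$. Summing the facet mass matrices gives, in the order $y_1^+,y_2^+,y_1^-,y_2^-$,

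$$
A_1=\frac{t|E|}{12}\begin{pmatrix}\widehat W&-\widehat W\\-\widehat W&\widehat W\end{pmatrix}+O(1),\qquad
\widehat W=\begin{pmatrix}2&2\\2&18\end{pmatrix}.
$$

The ratio $\widehat W_{12}/\widehat W_{11}$ is now $1$, whereas (2.1) bounded such ratios by $1/2$ on the fine level.

*Level 1.* Since $\theta<1$, both $y_1^\mp$ and $y_2^\mp$ depend strongly on $y_2^\pm$. No node depends strongly on a node of its own side. The first node selected thus has both nodes of the opposite side as dependents. Say it lies on side $+$. The outcome is $\mathcal F=\{y_1^-,y_2^-\}$ and $\mathcal C=\{y_1^+,y_2^+\}$, and the second pass changes nothing.

Take $x=y_1^-$, so that $I_x=\{y_1^+,y_2^+\}$. Let $v$ be the indicator vector of the nodes of $T_2^+$ and $T_2^-$. It has no jump and is constant on each regular tetrahedron, so $v^TAv=O(1)$. By (2.2), the vector (4.1) satisfies $f_x=O(1)$ and

$$
f_x^Tv=\tilde a_{xy_2^+}/t\le-|E|/6+O(1/t).
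$$

All diagonal entries on levels $0$ and $1$ are at least $t/C$. Lemma 2.3 gives the result. ∎

## 5 The full pressure block

Let $\mathcal S$ be the matrix of (1.1), with linear elements for both pressures and elementwise constant $\lambda$, $\alpha$ and $c_0$. Unknown-based AMG builds a prolongation for each pressure from its own diagonal block. It then uses Galerkin products and point smoothing on the coupled matrix.

**Corollary 5.1.** If $\lambda\ge1$, Theorems 3.1, 4.1 and 4.3 also hold for unknown-based AMG applied to $\mathcal S$. In Theorem 4.3, take $\lambda=\alpha=1$ and $c_0=0$.

*Proof.* Pointwise,

$$
2\alpha\lambda^{-1}|q_Tq_F|\le(1+\lambda)^{-1/2}\big((1+\lambda^{-1})q_T^2+\alpha^2\lambda^{-1}q_F^2\big).
$$

Thus $\mathcal S$ lies between $1-2^{-1/2}$ and $1+2^{-1/2}$ times its block diagonal part. Block diagonal prolongations preserve this equivalence on all levels.

The total pressure block is a weighted mass matrix with no negative entries. Its interpolation weights therefore vanish, and its coarse matrices are principal submatrices. Each of these is at least half its diagonal, so this block has the approximation property with $\eta=2$.

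The upper bounds now follow from Lemma 2.2 and Section 3.3. For the lower bounds, use the vectors $(0,f)$ and $(0,v)$ in Lemma 2.3. ∎

## 6 Conclusion

For the solver of Section 2 and $\lambda\ge1$, we have confirmed the hypothesis of [4] at any fixed number of levels and located its limits. Under (V), the threshold $0.7$ can be replaced by any value above $1/2$. With one-pass coarsening in three dimensions, no value up to $1/2$ works on all meshes. The permeability may vary arbitrarily from facet to facet, but conductivity jumps within a compartment defeat every threshold below $1$ once there are three levels. Lumping the membrane term in the preconditioner removes both obstructions.

These results are consistent with the table in Section 1.1. In the setting of Theorem 4.1(1), a single bad vertex already makes the condition number large, while the guaranteed number of small eigenvalues grows with $n_\theta$. The comparison is qualitative, since we have not modeled implementation features such as truncated interpolation, parallel smoothers or the treatment of exact ties. Bounds independent of the number of levels, and the rank-one modification that [4] uses for fully clamped boundaries, are not addressed here.
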